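# Sharp comparison of local and global optimality in the multi-period mean-variance portfolio problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an arbitrage-free, square-integrable market in discrete time, Schäl's locally optimal plan is compared with the global optimum without assuming a deterministic mean-variance tradeoff. Let $\rho>0$ be the maximal Sharpe ratio, and let $1/D$ be the product over all periods of one plus the squared maximal one-period Sharpe ratio. If $a\le D\le b$, the two expected gains differ by at most $\rho(b-a)/2$. If $a>0$, the local plan, scaled to a prescribed mean, has at most $1/a$ times the minimal variance. If all conditional multi-period Sharpe ratios are at most $s$, then for every square-integrable target the backward iteration achieves at least the fraction $(1+2s^2)^{-2}$ of the optimal reduction in mean square error. These three constants are best possible as bounds valid for all horizons.

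## 1. Introduction and Summary

We consider an arbitrage-free market with a bond and $d$ stocks, traded without constraints at the times $t=0,\dots,T$. The discounted stock prices $S_t$ are square-integrable. Let $G_{t,T}(\xi)$ be the discounted gain of a plan $\xi$ between $t$ and $T$, and put $G_T=G_{0,T}$. The mean-variance problem

$$\min_\xi \mathrm{Var}[G_T(\xi)]\quad\text{subject to}\quad E[G_T(\xi)]=g \tag{1.1}$$

is solved by scaling a *globally optimal* plan $\xi^*$, that is, a minimizer of $E[(1-G_T(\xi))^2]$. Schäl [9] introduced the *locally optimal* plan $\xi^0$. It is built backwards in time: the portfolio at time $t$ minimizes $E_t[(1-G_{t,T}(\xi))^2]$, all later portfolios being fixed.

Put $1-\kappa_t=\min_\vartheta E_t[(1-\vartheta^\top\Delta S_{t+1})^2]$. The main result of [9] (Theorem 5.6 and Corollary 5.7) assumes that every $\kappa_t$ is deterministic. It gives a formula for $\xi^0$ and shows that $\xi^0$ and $\xi^*$ have the same expected gain. We remove the assumption and also bound the variance that is lost by local optimization.

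The results use the following quantities. Let

$$D=\prod_{t<T}(1-\kappa_t),\qquad \ell=\inf_\xi E[(1-G_T(\xi))^2],\qquad g^*=1-\ell,\qquad g^0=E[G_T(\xi^0)],$$

and choose constants with $0\le a\le D\le b\le1$ a.s. The number $g^*$ is the mean of the globally optimal gain, and $\rho=(1/\ell-1)^{1/2}$ is the maximal Sharpe ratio. Let $s$ be the least upper bound for the conditional Sharpe ratios of all gains $G_{t,T}(\xi)$. One has $s<\infty$ whenever $a>0$, and $s<\infty$ ensures that $\xi^*$ exists. We read $1/0$ as $\infty$.

In every market, $\xi^0$ is given by an explicit formula (Theorem 5.2), and (Theorem 5.3)

$$(g^0-g^*)^2\ \le\ \rho^2(\ell-a)(b-\ell)\ \le\ \tfrac14\rho^2(b-a)^2. \tag{1.2}$$

The case $a=b$ contains Schäl's equality. If $\rho>0$ and $s<\infty$, the plan $(g/g^0)\xi^0$ satisfies the constraint in (1.1), and (Theorem 5.6)

$$\mathrm{Var}[G_T((g/g^0)\xi^0)]\ \le\ \min\{1/a,\ 1+8s^2\}\cdot\big(\text{the minimum in (1.1)}\big). \tag{1.3}$$

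This rests on an inequality for the plan $\xi^H$ obtained when the target $1$ is replaced by an arbitrary $H\in L^2$. For $s<\infty$ we show (Theorem 5.4)

$$\|H\|^2-\|H-G_T(\xi^H)\|^2\ \ge\ \max\Big\{a,\frac1{(1+2s^2)^2}\Big\}\ \sup_\xi\big(\|H\|^2-\|H-G_T(\xi)\|^2\big). \tag{1.4}$$

The version of (1.4) with a free initial capital holds for all starting times and targets, with some positive constant, *if and only if* $s<\infty$.

None of the constants depends on $T$ or $d$. Section 6 shows that:

- the first inequality in (1.2) is asymptotically attained as $a\uparrow b<1$, and the factor $1/4$ is optimal;
- the constants $1/a$ in (1.3) and $a$ in (1.4) are optimal for every $a\in(0,1)$;
- the constant $(1+2s^2)^{-2}$ in (1.4) is optimal for every bound $s>0$, and for the single target $H=1$ it is asymptotically optimal as $s\to\infty$.

The best factor in (1.3) in terms of $s$ alone lies between $1+s^2$ and $1+8s^2$. We do not determine it exactly.

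The global problem is well understood. See Li and Ng [7] for independent returns, and Schweizer [10], [11], Černý and Kallsen [3] and Rémillard and Rubenthaler [8] for general models. The case of a deterministic $D$ is treated for the global problem in [3, §3.6]. Basak and Chabakauri [2] and Czichowsky [5] allow a random tradeoff in a different backward iteration, based on conditional mean minus a multiple of conditional variance. Their plan admits no bound like (1.3); see Remark 6.3. To our knowledge, Schäl's plan has not previously been compared with the global optimum under a random tradeoff.

Several tools are borrowed. The description of $\xi^H$ by a product of projections is from [9, Proposition 5.5]. The Hilbert space step in Theorem 5.4 is an instance of the identity of Xu and Zikatanov [12] for such products; we prove the part we need. The condition $s<\infty$ is a reverse Hölder inequality. Its role in norm estimates for gains is known from [4] and [6], and our estimate, Proposition 4.3, has the exact constant. Its proof uses the Bellman function method, for which see, e.g., [1]. Proposition 4.4(a) uses the classical argument for Kantorovich's inequality.

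## 2. The financial market model

The model is that of [9], written in units of the bond. Let $\{F_t,\ 0\le t\le T\}$ be a filtration on $(\Omega,F,P)$ with $F_0$ trivial and $F_T=F$. We write $E_t$ and $\mathrm{Var}_t$ for the conditional mean and variance given $F_t$, and $\|\cdot\|$ for the norm of $L^2=L^2(P)$. Unbounded $F_t$-measurable factors are taken out of $E_t$ in the usual generalized sense. Relations between random variables hold a.s.

The **discounted price process** $\{S_t\}$ is adapted, $\mathbf R^d$-valued and square-integrable, and $\Delta S_{t+1}=S_{t+1}-S_t$. A **plan** is an adapted $\mathbf R^d$-valued process $\xi=\{\xi_t,\ 0\le t<T\}$ with $\xi_t^\top\Delta S_{t+1}\in L^2$ for all $t$. Its gains are

$$G_{t,u}(\xi)=\sum_{t\le m<u}\xi_m^\top\Delta S_{m+1}.$$

Let $\mathcal G_t$ be the space of all one-period gains $G_{t,t+1}(\xi)$, and let $\overline{\mathcal G}_{t,T}$ be the $L^2$-closure of the space of all $G_{t,T}(\xi)$. A **value process on $[t,T]$** is a process $X_u=X_t+G_{t,u}(\xi)$, $t\le u\le T$, with $X_t\in L^2(F_t)$.

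The only standing assumption is **absence of arbitrage**:

$$\vartheta\ \ F_t\text{-measurable},\quad \vartheta^\top\Delta S_{t+1}\ge0\quad\Longrightarrow\quad\vartheta^\top\Delta S_{t+1}=0. \tag{NA}$$

## 3. The one-period models

We recall conditional least squares. Let $H\in L^2$, and let $w$ be $F_{t+1}$-measurable with $0<w\le1$. Put

$$\vartheta=E_t[w\,\Delta S_{t+1}\Delta S_{t+1}^\top]^+\,E_t[wH\,\Delta S_{t+1}], \tag{3.1}$$

where $^+$ denotes the Moore–Penrose inverse. The vector $E_t[wH\Delta S_{t+1}]$ is orthogonal to the kernel of the matrix in (3.1). Hence

$$E_t[w(H-\vartheta^\top\Delta S_{t+1})\Delta S_{t+1}]=0, \tag{3.2}$$

and $\vartheta$ minimizes $E_t[w(H-\vartheta^\top\Delta S_{t+1})^2]$.

For $w=1$ set $\Pi_tH=\vartheta^\top\Delta S_{t+1}$ and $\Pi_t^\perp H=H-\Pi_tH$. By (3.2), $E_t[(\Pi_tH)^2]\le E_t[H^2]$, and $\Pi_t$ is the orthogonal projection of $L^2$ onto $\mathcal G_t$. Let $\lambda_t$ be the vector (3.1) for $w=H=1$, and put

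$$y_{t+1}=1-\lambda_t^\top\Delta S_{t+1},\qquad \kappa_t=1-E_t[y_{t+1}],\qquad D_t=\prod_{u<t}(1-\kappa_u),\qquad D=D_T.$$

Note that $D_{t+1}$ is $F_t$-measurable. Throughout, $a$ and $b$ are constants with $0\le a\le D\le b\le1$.

**Lemma 3.1.** (a) $E_t[y_{t+1}\Delta S_{t+1}]=0$ *and* $E_t[y_{t+1}^2]=1-\kappa_t\in(0,1]$.

(b) *For $X\in L^2(F_t)$ and $H\in L^2$,*

$$\Pi_t^\perp X=Xy_{t+1},\qquad \Pi_tH=\Pi_t(E_{t+1}[H]),\qquad E_t[\Pi_t^\perp H]=E_t[y_{t+1}H].$$

*Proof.* The equalities in (a) follow from (3.2), and comparison with $\vartheta=0$ gives $1-\kappa_t\le1$. On $\{\kappa_t=1\}$ we have $\lambda_t^\top\Delta S_{t+1}=1$, so this set is null by (NA). The first two identities in (b) are read off from (3.1). By (3.2), both sides of the third equal $E_t[y_{t+1}\Pi_t^\perp H]$. $\square$

For a value process $X$ on $[t,T]$ we have $\Pi_u^\perp X_{u+1}=\Pi_u^\perp X_u=X_uy_{u+1}$. Therefore

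$$E_u[X_{u+1}^2]=(1-\kappa_u)X_u^2+E_u[(\Pi_uX_{u+1})^2]. \tag{3.3}$$

Taking expectations and summing gives the second equality in

$$\mathcal N(X):=\|X_t\|^2+\sum_{t\le u<T}\|\Pi_uX_{u+1}\|^2=\|X_T\|^2+\sum_{t\le u<T}E[\kappa_uX_u^2]. \tag{3.4}$$

**Lemma 3.2.** *If $a>0$, then $\mathcal N(X)\le\|X_T\|^2/a$ for every value process $X$.*

*Proof.* By (3.3), $M_u=X_u^2/D_u$ is a submartingale. The factor $D_u-D_{u+1}=\kappa_uD_u$ is nonnegative and $F_u$-measurable, so

$$\sum_uE[\kappa_uX_u^2]=\sum_uE[(D_u-D_{u+1})M_u]\le E[(1-D)M_T].$$

Adding $\|X_T\|^2=E[DM_T]$ gives $\mathcal N(X)\le E[X_T^2/D]$. $\square$

## 4. Global optimality

We use the **opportunity process** $\{L_t\}$ of [3]. Put $L_T=1$. Given $L_{t+1}$, let $\alpha_t$ be the vector (3.1) for $w=L_{t+1}$ and $H=1$, and set

$$x_{t+1}=1-\alpha_t^\top\Delta S_{t+1},\qquad L_t=E_t[L_{t+1}x_{t+1}^2].$$

As in Lemma 3.1(a),

$$E_t[L_{t+1}x_{t+1}\Delta S_{t+1}]=0,\qquad E_t[L_{t+1}x_{t+1}]=L_t\in(0,1]. \tag{4.1}$$

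Define $N_t=x_{t+1}\cdots x_T$ and $Y_t=y_{t+1}\cdots y_T$, with $N_T=Y_T=1$. The next statement is known in substance ([3], [8], [10]). We include a proof because only (NA) is assumed here.

**Proposition 4.1.** (a) $E_t[N_t^2]=E_t[N_t]=L_t$, *and $E_t[N_tG]=0$ for all $G\in\overline{\mathcal G}_{t,T}$.*

(b) $X(1-N_t)\in\overline{\mathcal G}_{t,T}$ *for all $X\in L^2(F_t)$.*

*Proof.* We use backward induction and $N_t=x_{t+1}N_{t+1}$.

a) Conditioning on $F_{t+1}$ gives $E_t[N_t^2]=L_t$, so $N_t\in L^2$. Further, $E_{t+1}[N_t]=L_{t+1}x_{t+1}$ and

$$E_{t+1}[N_tG_{t,T}(\xi)]=L_{t+1}x_{t+1}\,\xi_t^\top\Delta S_{t+1}.$$

Now apply (4.1) and pass to the closure.

b) Let $X^{(n)}=X1_{\{|X|+|\alpha_t|\le n\}}$. By the induction hypothesis,

$$X^{(n)}(1-N_t)=X^{(n)}\alpha_t^\top\Delta S_{t+1}+X^{(n)}x_{t+1}(1-N_{t+1})\in\overline{\mathcal G}_{t,T}.$$

Since $E_t[(1-N_t)^2]=1-L_t\le1$, these variables converge to $X(1-N_t)$ in $L^2$. $\square$

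Thus $G^*=1-N_0$ is the projection of $1$ onto $\overline{\mathcal G}_{0,T}$. We call it the **globally optimal gain**. It follows that

$$\ell=L_0,\qquad g^*=1-\ell=E[G^*]=\|G^*\|^2.$$

For $G\in\overline{\mathcal G}_{t,T}$, part (a) gives $E_t[G]=-\mathrm{Cov}_t(N_t/L_t,G)$. Hence

$$E_t[G]^2\le(1/L_t-1)\,\mathrm{Var}_t[G], \tag{4.2}$$

with equality for $G=1-N_t$. The Sharpe ratios of Section 1 are therefore given by

$$1+\rho^2=1/\ell,\qquad Q:=1+s^2=\max_t\ \operatorname{ess\,sup}\,1/L_t.$$

If $\rho>0$, the infimum in (1.1) is $g^2/\rho^2$. If $s<\infty$, then $E[L_t(x_1\cdots x_t)^2]=L_0$ shows that $x_1\cdots x_t\in L^2$. In that case $\xi_t^*=x_1\cdots x_t\,\alpha_t$ is a plan with gain $G^*$, and the infimum is attained.

**Lemma 4.2.** *If $a>0$, then $1+s^2\le1/a$.*

*Proof.* We have $L_T\ge a/D_T$. If $L_{t+1}\ge a/D_{t+1}$, then

$$L_t\ge aE_t[x_{t+1}^2]/D_{t+1}\ge a(1-\kappa_t)/D_{t+1}=a/D_t\ge a.\qquad\square$$

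The next estimate requires no lower bound on $D$.

**Proposition 4.3.** *If $s<\infty$, then $\mathcal N(X)\le(1+2s^2)^2\|X_T\|^2$ for every value process $X$.*

*Proof.* If $s=0$, then $L\equiv1$ and $\kappa\equiv0$, and the claim follows from (3.4). Let $Q>1$, and put

$$\chi_u=\frac{2-1/Q}{L_u}-1,\qquad\text{so that}\qquad \chi_T=\frac{Q-1}{Q}\le\chi_u\le2(Q-1).$$

Fix $u$ and let $z=L_{u+1}x_{u+1}/L_u$. By (4.1) and the definition of $L_u$,

$$E_u[zX_{u+1}]=X_u,\qquad E_u[zy_{u+1}]=1,\qquad E_u[z^2/L_{u+1}]=1/L_u.$$

The second identity and the Cauchy–Schwarz inequality give $E_u[z^2]\ge1/(1-\kappa_u)\ge1+\kappa_u$. With the third identity we obtain

$$0<E_u[z^2\chi_{u+1}]=\frac{2-1/Q}{L_u}-E_u[z^2]\le\chi_u-\kappa_u.$$

Cauchy–Schwarz, applied to the first identity, now yields

$$E_u\Big[\frac{X_{u+1}^2}{\chi_{u+1}}\Big]\ \ge\ \frac{X_u^2}{\chi_u-\kappa_u}\ \ge\ \frac{X_u^2}{\chi_u}+\frac{\kappa_uX_u^2}{\chi_u^2}\ \ge\ \frac{X_u^2}{\chi_u}+\frac{\kappa_uX_u^2}{4(Q-1)^2}.$$

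Taking expectations and summing over $u$, we get

$$\sum_uE[\kappa_uX_u^2]\le4(Q-1)^2\,\|X_T\|^2/\chi_T=4Q(Q-1)\|X_T\|^2.$$

The claim follows from (3.4), since $1+4Q(Q-1)=(1+2s^2)^2$. $\square$

The variable $1-Y_0$ is the gain of the **myopic plan** $\xi_t=y_1\cdots y_t\,\lambda_t$. This is a plan because $\|y_1\cdots y_t\|\le1$. Hence $Y_0-N_0$ lies in $\overline{\mathcal G}_{0,T}$ and is orthogonal to $N_0$, so

$$\|Y_0-N_0\|^2=\|Y_0\|^2-\ell. \tag{4.3}$$

**Proposition 4.4.** (a) $a\le\ell\le b$, *and* $\|Y_0\|^2-\ell\le(\ell-a)(b-\ell)/\ell$.

(b) *If $s<\infty$, then* $\|Y_0\|^2\le1-\rho^2/(1+2s^2)$.

*Proof.* a) Successive conditioning gives $E[Y_0^2/D]=1$. Hence $\|Y_0\|^2\le b$, which is the asserted inequality when $a=0$.

Let $a>0$ and $Z=Y_0/D\in L^2$. Every value process satisfies $E_u[y_{u+1}X_{u+1}]=(1-\kappa_u)X_u$, so $E[ZX_T]=X_0$ for value processes on $[0,T]$. By closure, $E[ZN_0]=1$, and thus $\|Z\|^2\ge1/\ell$. Therefore

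$$0\le E[Z^2(D-a)(b-D)]=a+b-\|Y_0\|^2-ab\|Z\|^2\le a+b-\|Y_0\|^2-ab/\ell.$$

This is the asserted inequality. By (4.3) it implies $(\ell-a)(b-\ell)\ge0$, that is, $a\le\ell\le b$.

b) We show by backward induction that

$$(2Q-1)E_t[Y_t^2]\le2Q-1/L_t.$$

For $t=0$ this is the claim, and for $t=T$ it is an equality. Put $\delta=1-\kappa_t=E_t[x_{t+1}y_{t+1}]$. Cauchy–Schwarz gives $\delta^2\le L_t\,E_t[y_{t+1}^2/L_{t+1}]$. The induction hypothesis then yields

$$(2Q-1)E_t[Y_t^2]\le E_t[y_{t+1}^2(2Q-1/L_{t+1})]\le2Q\delta-\delta^2/L_t\le2Q-1/L_t.$$

The last step holds because $(1-\delta)\big(2Q-(1+\delta)/L_t\big)\ge0$. $\square$

## 5. Local optimality

**Definition 5.1** ([9]). *A plan $\xi^H$ is locally optimal for $H\in L^2$ if, for $0\le t<T$,*

$$E_t[(H-G_{t,T}(\xi^H))^2]\le E_t[(H-G_{t,T}(\xi))^2]\quad\text{whenever }G_{t+1,T}(\xi)=G_{t+1,T}(\xi^H).$$

*For $H=1$ we write $\xi^0$.*

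Put $h_t=(\xi_t^H)^\top\Delta S_{t+1}$ and $R_t=H-G_{t,T}(\xi^H)$. By Section 3, local optimality is equivalent to

$$R_T=H,\qquad h_t=\Pi_tR_{t+1},\qquad R_t=\Pi_t^\perp R_{t+1}\quad(0\le t<T). \tag{5.1}$$

So $\xi^H$ always exists and its gains are unique. By Pythagoras,

$$\|H\|^2=\|R_t\|^2+\sum_{t\le u<T}\|h_u\|^2. \tag{5.2}$$

**Theorem 5.2.** *Let $\gamma_t=E_t[Y_t]$. A locally optimal plan for $1$ is*

$$\xi_t^0=E_t[\Delta S_{t+1}\Delta S_{t+1}^\top]^+\,E_t[\gamma_{t+1}\Delta S_{t+1}],$$

*and $E_t[G_{t,T}(\xi^0)]=1-\gamma_t$. In particular, $\xi^0$ and the myopic plan have the same expected gain $g^0=1-E[Y_0]$. If $\rho>0$, then $g^0>0$.*

*Proof.* Take $H=1$. By (5.1) and Lemma 3.1(b), $E_t[R_t]=E_t\big[y_{t+1}E_{t+1}[R_{t+1}]\big]$. Backward induction gives $E_t[R_t]=\gamma_t$, and then $h_t=\Pi_t\gamma_{t+1}$. The formula follows from (3.1).

By (5.2), $2g^0=\|G_T(\xi^0)\|^2+\sum_t\|h_t\|^2$. If $g^0\le0$, all $h_t$ vanish, and (5.1) gives $\Pi_t1=0$ for all $t$. Then every gain has mean zero, so $\rho=0$. $\square$

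If $D$ is deterministic, backward induction gives $\gamma_t=D/D_t$, and the formula reduces to $\xi_t^0=\gamma_{t+1}\lambda_t$, as in [9, Theorem 5.6].

Theorem 5.4(b) of [9] needs no assumption on $\kappa$. In our notation it says that $\xi^0$ minimizes $\mathrm{Var}_t[G_{t,T}(\xi)]$ subject to $E_u[G_{u,T}(\xi)]=E_u[G_{u,T}(\xi^0)]$ for $t\le u<T$. Theorem 5.2 identifies these constraints in every market.

We now compare the expected gains.

**Theorem 5.3.** (a) *In every market,*

$$(g^0-g^*)^2\le\rho^2(\ell-a)(b-\ell)\le\tfrac14\rho^2(b-a)^2.$$

(b) *If $s<\infty$, then*

$$(g^0-g^*)^2\le(g^*)^2\Big(1-\frac{1+\rho^2}{1+2s^2}\Big).$$

*Proof.* The variable $N_0-Y_0$ is orthogonal to $N_0=1-G^*$. By Theorem 5.2,

$$g^0-g^*=E[N_0-Y_0]=E[G^*(N_0-Y_0)].$$

Cauchy–Schwarz and (4.3) give

$$(g^0-g^*)^2\le g^*(\|Y_0\|^2-\ell).$$

Insert the two bounds of Proposition 4.4 and use $\rho^2=g^*/\ell=g^*(1+\rho^2)$. $\square$

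To compare second moments, define

$$I_t(H,\xi)=\|H\|^2-\|H-G_{t,T}(\xi)\|^2,\qquad J_t(H,\xi)=\|H\|^2-E\big[\mathrm{Var}_t[H-G_{t,T}(\xi)]\big].$$

Both measure the reduction in mean square error achieved by using $\xi$ from time $t$ on. The capital at time $t$ is zero in $I_t$, and it is chosen optimally in $J_t$.

**Theorem 5.4.** (a) *Let $s<\infty$ and $C=\min\{1/a,(1+2s^2)^2\}$. For all $t$, all $H\in L^2$ and all plans $\xi$,*

$$I_t(H,\xi)\le C\,I_t(H,\xi^H),\qquad J_t(H,\xi)\le C\,J_t(H,\xi^H).$$

(b) *Conversely, suppose that in some market the inequality for $J_t$ holds for all $t,H,\xi$ with a finite constant $C'$ in place of $C$. Then $1+s^2\le C'$.*

*Proof.* a) By (5.2),

$$I_t(H,\xi^H)=\sum_{u\ge t}\|h_u\|^2,\qquad J_t(H,\xi^H)=\|E_t[R_t]\|^2+\sum_{u\ge t}\|h_u\|^2. \tag{5.3}$$

Let $X$ be a value process on $[t,T]$. We have $R_{u+1}=R_u+h_u$ with $R_u\perp\mathcal G_u$ and $h_u\in\mathcal G_u$. Hence

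$$E[R_{u+1}X_{u+1}]=E[R_uX_u]+E[h_u\,\Pi_uX_{u+1}].$$

Summation gives

$$E[HX_T]=E\big[E_t[R_t]\,X_t\big]+\sum_{u\ge t}E[h_u\,\Pi_uX_{u+1}]. \tag{5.4}$$

Now let $X$ be generated by $\xi$. For the first inequality take $X_t=0$ and $K=I_t(H,\xi^H)$. For the second take $X_t=E_t[H-G_{t,T}(\xi)]$ and $K=J_t(H,\xi^H)$. In both cases (5.3), (5.4) and Cauchy–Schwarz, followed by Lemma 3.2 and Proposition 4.3, give

$$E[HX_T]^2\le K\,\mathcal N(X)\le CK\|X_T\|^2.$$

The quantity to be bounded equals $\|H\|^2-\|H-X_T\|^2$, that is,

$$2E[HX_T]-\|X_T\|^2\le2\sqrt{CK}\,\|X_T\|-\|X_T\|^2\le CK.$$

b) Let $B\in F_t$ and $H=1_BN_t$. By Proposition 4.1(a), $H\perp\mathcal G_u$ for $u\ge t$. So $h_u=0$ for $u\ge t$, and $J_t(H,\xi^H)=E[1_BL_t^2]$.

By Proposition 4.1(b), $H-1_B\in\overline{\mathcal G}_{t,T}$. Hence $\sup_\xi J_t(H,\xi)=\|H\|^2=E[1_BL_t]$. Since $B$ is arbitrary, $L_t\le C'L_t^2$, that is, $1/L_t\le C'$. $\square$

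Repeating the backward iteration on its own residual therefore approaches the global optimum at a rate that does not depend on $T$ or $d$.

**Corollary 5.5.** *Let $s<\infty$, let $C$ be as in Theorem 5.4, and put $e=\inf_\xi\|H-G_T(\xi)\|^2$. Define $H_0=H$ and $H_{n+1}=H_n-G_T(\xi^{H_n})$. Then*

$$0\le\|H_n\|^2-e\le(1-1/C)^n(\|H\|^2-e).$$

*Proof.* Since $H-H_n$ is a gain, $\sup_\xi I_0(H_n,\xi)=\|H_n\|^2-e$. Theorem 5.4(a) gives $\|H_n\|^2-\|H_{n+1}\|^2\ge(\|H_n\|^2-e)/C$. $\square$

We return to problem (1.1), whose minimal value is $g^2/\rho^2$.

**Theorem 5.6.** *Let $\rho>0$ and $s<\infty$. For $g\in\mathbf R$, the plan $(g/g^0)\xi^0$ has expected gain $g$, and*

$$\mathrm{Var}[G_T((g/g^0)\xi^0)]\le\min\{1/a,\ (1+2s^2)^2,\ 1+8s^2\}\cdot g^2/\rho^2.$$

*Proof.* Write $m=g^0$ and $v=\mathrm{Var}[G_T(\xi^0)]$. Both are positive by Theorem 5.2 and (4.2). We must bound $\rho^2v/m^2$.

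Take $H=1-N_0/\ell$. Then $E[H]=0$ and $\|H\|^2=\rho^2$. Since $H=1-1/\ell+G^*/\ell$, we have $\sup_\xi J_0(H,\xi)=\rho^2$.

As $N_0$ is orthogonal to every $\mathcal G_t$, the targets $H$ and $1$ produce the same $h_t$ in (5.1). For the target $1$, (5.2) gives $\sum_t\|h_t\|^2=2m-m^2-v$. For the target $H$ we have $E[R_0]=-m$. Thus $J_0(H,\xi^H)=2m-v$ by (5.3), and Theorem 5.4(a) yields

$$2m-v\ge\rho^2/C. \tag{5.5}$$

Since $m^2/v\ge2m-v$, it follows that $\rho^2v/m^2\le C$. This proves the first two bounds.

For the third, put $\beta=1+2s^2$. By Theorem 5.2 and Proposition 4.4(b),

$$2m=\|1-Y_0\|^2+1-\|Y_0\|^2\ge\rho^2/\beta.$$

So $\theta:=\rho^2/(\beta m)\le2$. From (5.5) and $C\le\beta^2$ we obtain

$$\frac{\rho^2v}{m^2}\le2\beta\theta-\theta^2=2(\beta-1)\theta+(2\theta-\theta^2)\le4(\beta-1)+1=1+8s^2.\qquad\square$$

## 6. Sharpness of the constants

Examples 6.1 and 6.2 have one stock and live on a finite tree. Each non-terminal node has one or two successors, each of positive probability. At each such node we prescribe a one-step density $z>0$ with $E_t[z]=1$.

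At a node with one successor, $z=1$ and the price stays constant. At a node with two successors, we choose a nonzero increment with $E_t[z\Delta S_{t+1}]=0$, small enough to keep the price positive. Such a market satisfies (NA) and is complete, with

$$\mathcal G_t=\{X\in L^2(F_{t+1}):E_t[zX]=0\}.$$

At each node the orthogonal complement of the one-period gains is spanned by $z$. Consequently

$$y_{t+1}=z/E_t[z^2],\qquad L_{t+1}x_{t+1}=L_tz,\qquad \Pi_t^\perp\gamma_{t+1}=\gamma_tz.$$

With $v_t=\mathrm{Var}_t[G_{t,T}(\xi^0)]$, this gives

$$\begin{aligned}1-\kappa_t&=1/E_t[z^2], &\qquad 1/L_t&=E_t[z^2/L_{t+1}],\\ \gamma_t&=E_t[z\gamma_{t+1}]/E_t[z^2], & v_t&=E_t[v_{t+1}]+\gamma_t^2(E_t[z^2]-1).\end{aligned} \tag{6.1}$$

If $z=\eta$ with probability $p$, where $p\eta<1$, then its other value is $\eta'=(1-p\eta)/(1-p)$, and

$$E_t[z^2]-1=p(\eta-1)^2/(1-p).$$

Every value $\kappa_t\in[0,1)$ can be obtained in this way.

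**Example 6.1 (two periods).** In the first period let $z=\eta\ne1$ on an event $B$ of probability $p$. Put $b=1/E[z^2]<1$, and choose $0<a<b$. In the second period let $1-\kappa_1=r:=a/b$ on $B$, and keep the price constant off $B$. Then $D\in\{a,b\}$, and (6.1) gives

$$\gamma_0=b\big(1-p\eta(1-r)\big),\qquad \frac1\ell=\frac1b+p\eta^2\Big(\frac1r-1\Big),\qquad v_0=pr(1-r)+\gamma_0^2\Big(\frac1b-1\Big).$$

*The constant $1/a$.* Fix $a\in(0,1)$ and $\eta$, and let $p\to0$. Then

$$\frac{g^0}p\to(\eta-1)^2+\eta(1-a),\qquad \frac{v_0}p\to(\eta-1)^2+a(1-a),\qquad \frac{\rho^2}p\to(\eta-1)^2+\eta^2\Big(\frac1a-1\Big),$$

and $g^*/\rho^2\to1$. If we then let $\eta\to\infty$, both ratios

$$\frac{\rho^2v_0}{(g^0)^2}\qquad\text{and}\qquad\frac{I_0(1,\xi^*)}{I_0(1,\xi^0)}=\frac{g^*}{2g^0-(g^0)^2-v_0}$$

tend to $1/a$. So on the class of markets with $D\ge a$, the constant $1/a$ cannot be lowered in Theorem 5.6, or in Theorem 5.4(a) even for $H=1$.

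By Lemma 4.2, the choice $a=1/(1+\sigma^2)$ also shows that any factor in Theorem 5.6 valid for all markets with $s\le\sigma$ is at least $1+\sigma^2$.

*The expected gains.* Now fix $p$ and $\eta$, and let $r=1-\varepsilon\uparrow1$. Put $\hat p=p\eta$ and $\bar p=bp\eta^2\in(0,1)$. Then $\ell=b(1-\bar p\varepsilon)+O(\varepsilon^2)$, so

$$g^0-g^*=b\varepsilon(\hat p-\bar p)+O(\varepsilon^2),$$

$$\rho^2(\ell-a)(b-\ell)=b^2\varepsilon^2(1/b-1)\,\bar p(1-\bar p)+O(\varepsilon^3).$$

Both $(\hat p-\bar p)^2$ and $(1/b-1)\bar p(1-\bar p)$ equal $\big(bp(1-p)\eta\eta'(\eta-\eta')\big)^2>0$. Hence the ratio of the two sides of the first inequality in Theorem 5.3(a) tends to $1$.

Finally, take $p\ne1/2$ and $\eta/\eta'=\sqrt{(1-p)/p}$. Then $\bar p=1/2$ and $(\ell-a)(b-\ell)\sim(b-a)^2/4$. So the factor $1/4$ is optimal as well.

**Example 6.2 (many periods).** Fix $\eta>1$ and $0<p<1/\eta$. The first period is a fair coin toss with $z=1$, and both nodes at time $1$ are *active*. From an active node the market *stops* with probability $p$ and density $\eta$, after which the price stays constant. Otherwise it remains active.

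At the active nodes with $1\le t<T$, $\kappa_t$ equals a constant $\kappa$, and $\kappa/p\to(\eta-1)^2$ as $p\to0$. Along the active nodes, (6.1) reads

$$\frac1{L_t}=p\eta^2+\frac{(1-p\eta)^2}{1-p}\cdot\frac1{L_{t+1}},$$

and $L_0=L_1$. This affine recursion starts at $1$, has slope in $(0,1)$, and increases towards its fixed point $Q_p$. Therefore, for every $T$,

$$1+s^2=1+\rho^2\le Q_p=\frac{\eta^2(1-p)}{2\eta-1-p\eta^2}.$$

As $p\to0$, $Q_p\to1+\sigma_\eta^2$, where $\sigma_\eta^2=(\eta-1)^2/(2\eta-1)$. The map $\eta\mapsto\sigma_\eta$ takes $(1,\infty)$ onto $(0,\infty)$. Note that $s$ stays bounded as $T\to\infty$, while $\operatorname{ess\,inf}D\to0$.

*The constant $(1+2s^2)^2$.* Put $\mu=(1-p)^{-1/2}$, and define $\nu$ by $p\eta\nu+(1-p\eta)\mu=1$. Then $\nu\to1-1/(2\eta)$ as $p\to0$.

Let $X_0=0$ and $X_1=\pm1$ according to the coin. From an active node, multiply $X$ by $\mu$ if the market remains active and by $\nu$ if it stops. Keep $X$ constant after the stop. By the choice of $\nu$, this is a value process, and $E[X_t^2;\text{ active at }t]=1$ for $t\ge1$. By (3.4),

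$$\frac{\mathcal N(X)}{\|X_T\|^2}=1+\frac{(T-1)\kappa}{1+(T-1)p\nu^2}\ \longrightarrow\ 1+\frac{4\eta^2(\eta-1)^2}{(2\eta-1)^2}=(1+2\sigma_\eta^2)^2, \tag{6.2}$$

where first $T\to\infty$ and then $p\to0$.

To find a matching target, consider the linear map

$$H\mapsto(E[R_0],h_0,\dots,h_{T-1})$$

from $L^2$ to $\mathbf R\times\mathcal G_0\times\dots\times\mathcal G_{T-1}$. It is injective by (5.4) and completeness. Both spaces have dimension one plus the number of branching nodes, so it is bijective. Choose $H$ with $E[R_0]=0$ and $h_t=\Pi_tX_{t+1}$ for all $t$. By (5.3) and (5.4),

$$I_0(H,\xi^H)=J_0(H,\xi^H)=E[HX_T]=\mathcal N(X).$$

Let $c=\mathcal N(X)/\|X_T\|^2$, and let $\xi$ be the plan with gain $cX_T$. Then

$$J_0(H,\xi)\ge I_0(H,\xi)=c\,\mathcal N(X).$$

So any constant valid in either inequality of Theorem 5.4(a) is at least $c$.

Given $\sigma>0$, choose $\eta$ with $\sigma_\eta<\sigma$. For small $p$ these markets satisfy $s\le\sigma$ for all $T$. Using (6.2) and letting $\sigma_\eta\uparrow\sigma$, we conclude that $(1+2\sigma^2)^2$ is the smallest constant for which Theorem 5.4(a) holds in all markets with $s\le\sigma$.

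*The target $H=1$.* In the same iterated limit, (6.1) gives

$$\gamma_0\to\gamma:=\frac{\eta}{\eta^2-\eta+1},\qquad v_0\to\gamma^2(\eta-1)^2,\qquad g^*\to\frac{(\eta-1)^2}{\eta^2}.$$

Hence

$$\frac{I_0(1,\xi^*)}{I_0(1,\xi^0)}=\frac{g^*}{1-\gamma_0^2-v_0}\to\Big(\eta-1+\frac1\eta\Big)^2.$$

This is asymptotic to $(1+2\sigma_\eta^2)^2$ as $\eta\to\infty$. So the constant for $I_0$ is asymptotically optimal for the single target $1$.

Moreover, $g^0/g^*-1\to(\eta-1)/(\eta^2-\eta+1)$, while the bound for $|g^0/g^*-1|$ in Theorem 5.3(b) tends to $(\eta-1)/\sqrt{2\eta^2-2\eta+1}$. The ratio of these two limits tends to $1$ as $\eta\downarrow1$.

**Remark 6.3.** Theorem 5.6 has no counterpart for the time-consistent plan of [2] and [5]. For $d=1$ and risk aversion $1$, that plan satisfies ([5, Lemma 3.2])

$$\vartheta_t=\frac{E_t[\Delta S_{t+1}]-\mathrm{Cov}_t(\Delta S_{t+1},G_{t+1,T}(\vartheta))}{\mathrm{Var}_t[\Delta S_{t+1}]}.$$

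Let $T=2$, and let $\Delta S_1=-1,1,3$ with probabilities $\frac18,\frac34,\frac18$. Let the second period be binomial and arbitrage-free, with squared Sharpe ratio $k$ on $\{\Delta S_1=3\}$ and with mean zero elsewhere. Then $\vartheta_0=1-k/4$, and the expected total gain is $1-k/8$.

For $k=8$, no multiple of this plan satisfies the constraint in (1.1) with $g\ne0$. Yet this market has $\rho\ge1$ and $\operatorname{ess\,inf}D>0$, so Theorem 5.6 applies to $\xi^0$.
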